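\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xb}{\overline{x}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title[Global Sufficiency from One Feasible Direction]{Lagrange Multiplier Global Sufficiency Criteria from One Feasible Direction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Muraleetharan, Selvarajan, Srisatkunarajah and Thirulogasanthar gave a semi-definite condition under which a local minimizer of a quadratically constrained quadratic program in continuous and discrete variables is global. We prove their theorem, including uniqueness, by testing the first order condition on one explicit direction. The proof does not examine the signs of the gradient, and it needs no Lagrangian for the bounds or the discrete constraints. The same direction gives their semi-definite criteria for $\rho$-convex and quadratic fractional problems, the latter with a necessary correction for negative denominators.
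\end{abstract}
\maketitle

\section{Introduction}
The Karush-Kuhn-Tucker (KKT) conditions \cite{KT} certify global optimality in a convex program. In a non-convex program a further test is needed to recognize a global minimizer. In \cite{MSST} such tests were given for the model problem
\begin{align*}
\text{(MP)}\qquad \min_{x\in\R^n}\ & f_0(x)\\
\text{s.t. }\ & f_j(x)\le 0, && j=1,\dots,m,\\
& x_i\in[u_i,v_i], && i\in I,\\
& x_i\in\{u_i,v_i\}, && i\in J,
\end{align*}
where $I,J$ partition $\{1,\dots,n\}$ and $u_i<v_i$. The functions are quadratic, $\rho$-convex or quadratic fractional. The main result is the quadratic criterion \cite[Theorem 3.2]{MSST}: the $\rho$-convex matrix criterion repeats its proof, and the fractional one is deduced from it. This note gives a simpler proof of that result (Theorem \ref{main}).

Criteria of this type were obtained for binary variables in \cite{BT,Pi}, for boxes in \cite{JRW}, and for mixed variables in \cite{JLS,JSH}. Two routes to the present theorem are available. In \cite{MSST} the first order condition is split into sign conditions on the entries of a gradient, in three cases. These signs are then used to bound a separable remainder, again in three cases. The second route, the shorter one, treats the restrictions on the variables as $n$ additional quadratic constraints. One solves for their multipliers and applies the classical fact that a KKT point with a convex Lagrangian is a global minimizer; see \cite[Proposition 9]{Za} or \cite[Section 2.3]{KK}, and compare the duality argument of \cite{BT}.

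Here we use the first order condition once, as it stands. If $\xb$ is the candidate and $x$ a competitor, the displacement $x-\xb$ is not a feasible direction when a discrete coordinate has jumped. A quadratic correction cancels every jump and makes it feasible, and this correction accounts for the whole diagonal term of the criterion. Remark \ref{compare} says what this argument shares with the two earlier routes.

For $\rho$-convex functions \cite{Vi}, global criteria were studied in \cite{Wu} by means of abstract convexity. For fractional problems, the usual device is to clear denominators as in \cite{Di}. In Sections 4 and 5 the same direction handles both classes in a few lines. We also correct two secondary statements of \cite{MSST}.

\section{Preliminaries}
\subsection{Notations}
All functions are continuously differentiable near the set
\[
D=\{x\in\R^n \mid x_i\in[u_i,v_i]\ (i\in I),\ x_i\in\{u_i,v_i\}\ (i\in J)\}.
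\]
The feasible set is $\tilde D=\{x\in D\mid f_j(x)\le0,\ j=1,\dots,m\}$. The Lagrangian is $L(x,\lambda)=\sum_{j=0}^m\lambda_jf_j(x)$, where $\lambda\in\R^m_+$ and $\lambda_0=1$. Given $\xb\in\tilde D$ and $\lambda$, put $w_i=v_i-u_i$, $\gamma=\nabla_xL(\xb,\lambda)$ and
\[
\chi_i=\begin{cases}-1&\text{if }\xb_i=u_i,\\ 1&\text{if }\xb_i=v_i,\\ \gamma_i&\text{if }u_i<\xb_i<v_i,\end{cases}
\qquad
Q=\diag\Bigl(\frac{2\chi_1\gamma_1}{w_1},\dots,\frac{2\chi_n\gamma_n}{w_n}\Bigr).
\]
The numbers $\chi_i$ are those of \cite[(2.2)]{MSST}.

\subsection{KKT Necessary Conditions}
We use the usual notion of a multiplier in the presence of a set constraint (see, for example, \cite{Ro}).

\begin{definition}\label{mult}
A vector $h$ is a \emph{feasible direction} of $D$ at $\xb$ if $\xb+\varepsilon h\in D$ for all small $\varepsilon>0$. A vector $\lambda\in\R^m_+$ is a \emph{Lagrange multiplier} at $\xb\in\tilde D$ if $\lambda_jf_j(\xb)=0$ for $j=1,\dots,m$, and
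\begin{equation}\label{first}
\gamma^Th\ge0\quad\text{for every feasible direction $h$ of $D$ at $\xb$.}
\end{equation}
\end{definition}

This includes the multipliers that \cite{MSST} associates with a local minimizer. Those satisfy $\lambda\ge0$, $\lambda_jf_j(\xb)=0$ and $\gamma+\nabla P(\xb)=0$, where $P$ is the sum of the KKT terms for the constraints defining $D$. The KKT sign and slackness conditions give $P\le0$ on $D$ and $P(\xb)=0$. Hence $\gamma^Th=-\lim_{\varepsilon\downarrow0}P(\xb+\varepsilon h)/\varepsilon\ge0$ for every feasible direction $h$.

As in \cite{MSST}, the multiplier is part of the hypothesis of each sufficiency theorem. We shall not need to assume that $\xb$ is a local minimizer, or any constraint qualification.

\section{The Quadratic Programming Problem}
Let $(P_1)$ be the problem (MP) with
\[
f_j(x)=\tfrac12x^TA_jx+a_j^Tx+c_j,\qquad j=0,\dots,m,
\]
where each $A_j$ is symmetric. Thus $\gamma=\sum_{j=0}^m\lambda_j(A_j\xb+a_j)$.

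\subsection{Sufficient Global Optimality Conditions}
The following statement contains \cite[Theorem 3.2]{MSST}.

\begin{theorem}\label{main}
Let $\lambda$ be a Lagrange multiplier of $(P_1)$ at $\xb\in\tilde D$, and let
\[
M=\sum_{j=0}^m\lambda_j\left[A_j-\diag\left(2\chi_1\frac{(A_j\xb+a_j)_1}{v_1-u_1},\dots,2\chi_n\frac{(A_j\xb+a_j)_n}{v_n-u_n}\right)\right].
\]
If $M\succeq0$, then $\xb$ is a global minimizer of $(P_1)$. If $M\succ0$, it is the only one.
\end{theorem}

\begin{proof}
Let $x\in\tilde D$ and $d=x-\xb$. The vector $h$ with entries
\[
h_i=d_i+\chi_id_i^2/w_i
\]
is a feasible direction of $D$ at $\xb$. Indeed, only the coordinates in which $\xb_i$ is an endpoint impose a restriction. There $h_i=(1-|d_i|/w_i)\,d_i$, which lies between $0$ and $d_i$, and which vanishes for $i\in J$ because then $|d_i|\in\{0,w_i\}$. So \eqref{first} gives
\begin{equation}\label{key}
\gamma^Td+\tfrac12d^TQd=\gamma^Th\ge0.
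\end{equation}
The quadratic function $L(\cdot,\lambda)$ has Hessian $M+Q$. Since $\lambda_jf_j(x)\le0=\lambda_jf_j(\xb)$ for $j\ge1$,
\[
f_0(x)-f_0(\xb)\ge L(x,\lambda)-L(\xb,\lambda)=\gamma^Td+\tfrac12d^T(M+Q)d\ge\tfrac12d^TMd.
\]
Both assertions follow.
\end{proof}

The derivation of \eqref{key} did not use the form of the $f_j$. That inequality therefore holds for every problem (MP), and we use it again below.

\begin{remark}\label{compare}
The quantity $\gamma^Th$ is the remainder that \cite{MSST} estimates term by term, and the factor $1-(x_i-u_i)/w_i$ appears in its first case. The comparison of $f_0$ with $L$ is standard. Our contribution is to see $h$ as a feasible direction, so that the estimate is an instance of the hypothesis. No individual entry of $\gamma$ is examined. This removes \cite[Theorem 3.1]{MSST} and both three-case arguments from the proof.

The second route works with $L+\sum_i\nu_i(x_i-u_i)(x_i-v_i)$. It solves the stationarity equations at the endpoints, and the slackness equations in the interior, to find $\nu_i=-\chi_i\gamma_i/w_i$. It then identifies $M$ with the Hessian of this enlarged Lagrangian. The underlying algebra is related, since $h_i=\chi_i(x_i-u_i)(x_i-v_i)/w_i$ when $\xb_i$ is an endpoint. That route is already short, so the saving is smaller: the proof above dispenses with the enlarged Lagrangian and with the computation of the $\nu_i$. It also does not need the value of $\chi_i$ or $\gamma_i$ at an interior coordinate.
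\end{remark}

\begin{example}
Minimize $f_0(x)=-x_1^2+x_1x_2+2x_2^2+2x_1-x_2$ over $D=[0,1]\times\{0,1\}$. At $\xb=0$,
\[
\gamma=\begin{pmatrix}2\\-1\end{pmatrix},\qquad
M=\begin{pmatrix}2&1\\1&2\end{pmatrix}\succ0,\qquad
h=\begin{pmatrix}x_1(1-x_1)\\0\end{pmatrix}.
\]
So the origin is the unique global minimizer, and the proof reduces to the identity $f_0(x)=2x_1(1-x_1)+(x_1^2+x_1x_2+x_2^2)$ on $D$. At $x=(0,1)^T$ we have $\gamma^Td=-1$, so $d$ could not have been used in place of $h$.
\end{example}

\subsection{Necessary Conditions for Local Minimizers}
The sign conditions that we have bypassed also come from a single test. For $i\in I$, the vector with $i$th entry $-\chi_i$ and all other entries zero is a feasible direction. Hence every Lagrange multiplier of (MP) satisfies
\begin{equation}\label{nec}
\chi_i\gamma_i\le0,\qquad i\in I.
\end{equation}
This proves \cite[Theorems 3.1 and 4.1]{MSST}.

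\section{The $\rho$-Convex Programming Problem}
Let $(P_2)$ be the problem (MP) with
\[
f_j(x)=\varphi_j(x)-\tfrac12x^TA_jx,\qquad j=0,\dots,m,
\]
where $\varphi_j:\R^n\to\R$ is convex and $A_j$ is symmetric. Put $A=\sum_{j=0}^m\lambda_jA_j$. Now $\gamma=\sum_{j=0}^m\lambda_j(\nabla\varphi_j(\xb)-A_j\xb)$, so $A+Q$ is the matrix in \cite[Theorem 4.5]{MSST}.

\begin{theorem}\label{rho}
Let $\lambda$ be a Lagrange multiplier of $(P_2)$ at $\xb\in\tilde D$. If $A+Q\preceq0$, then $\xb$ is a global minimizer of $(P_2)$.
\end{theorem}

\begin{proof}
Let $x\in\tilde D$ and $d=x-\xb$. Each $\varphi_j$ lies above its tangent plane at $\xb$. Together with \eqref{key}, this gives
\[
f_0(x)-f_0(\xb)\ge L(x,\lambda)-L(\xb,\lambda)\ge\gamma^Td-\tfrac12d^TAd\ge-\tfrac12d^T(A+Q)d\ge0.\qedhere
\]
\end{proof}

Let $\mu_j$ be the least eigenvalue of $-\frac12A_j$, and put $\rho=\sum_{j=0}^m\lambda_j\mu_j$. The scalar condition
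\begin{equation}\label{scalar}
\max_i\ \chi_i\gamma_i/w_i\le\rho
\end{equation}
gives $Q\preceq2\rho\,\mathrm{Id}\preceq-A$, so it is also sufficient. In \cite[Theorem 4.4]{MSST} it is stated with a sum over $i$ in place of the maximum. That version is false.

\begin{example}
Minimize $x_1+x_2-2x_1^2$ over $[0,1]^2$, with $\varphi_0(x)=x_1+x_2$ and $A_0=\diag(4,0)$. The origin is a local minimizer, and there $\sum_i\chi_i\gamma_i/w_i=-2=\rho$. But the objective equals $0$ at the origin and $-1$ at $(1,0)^T$.
\end{example}

\section{The Quadratic Fractional Programming Problem}
For $j=0,\dots,m$, let $p_j$ and $q_j$ be quadratic functions with Hessians $A_j$ and $B_j$. Suppose that $q_0>0$ on $D$, and that each other $q_j$ is positive throughout $D$ or negative throughout $D$. Consider
\[
(P_3)\qquad\min_{x\in D}\ \frac{p_0(x)}{q_0(x)}\quad\text{s.t.}\quad\frac{p_j(x)}{q_j(x)}\le e_j,\quad j=1,\dots,m.
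\]
Given a feasible $\xb$, set $e_0=p_0(\xb)/q_0(\xb)$. Up to a constant in the objective, $(P_3)$ is (MP) with $f_j=p_j/q_j-e_j$ for $j=0,\dots,m$.

\begin{theorem}\label{frac}
Let $\lambda$ be a Lagrange multiplier of $(P_3)$ at $\xb\in\tilde D$, and let
\[
H=\sum_{j=0}^m\frac{\lambda_j}{q_j(\xb)}(A_j-e_jB_j).
\]
If $H-Q\succeq0$, then $\xb$ is a global minimizer of $(P_3)$.
\end{theorem}

\begin{proof}
The function $F(x)=\sum_{j=0}^m\lambda_jf_j(x)\,q_j(x)/q_j(\xb)$ is quadratic with Hessian $H$. Since $\lambda_jf_j(\xb)=0$ for all $j\ge0$, we have $F(\xb)=0$ and $\nabla F(\xb)=\gamma$. The ratios $q_j(x)/q_j(\xb)$ are positive on $D$. So for $x\in\tilde D$ and $d=x-\xb$, inequality \eqref{key} gives
\[
\frac{q_0(x)}{q_0(\xb)}f_0(x)\ge F(x)=\gamma^Td+\tfrac12d^THd\ge\tfrac12d^T(H-Q)d\ge0.
\]
Hence $f_0(x)\ge0=f_0(\xb)$.
\end{proof}

Substituting $\gamma=\nabla F(\xb)$ into $Q$ gives
\[
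H-Q=\sum_{j=0}^m\frac{\lambda_j}{q_j(\xb)}\left[A_j-e_jB_j-\diag\left(\frac{2\chi_i\,\partial_i(p_j-e_jq_j)(\xb)}{w_i}\right)_{i=1}^n\right].
\]
The matrix in \cite[Theorem 5.3]{MSST} is this sum with the weights $|\lambda_j/q_j(\xb)|$. (It also rescales the interior $\chi_i$, but these vanish by \eqref{nec}.) The two theorems thus agree when the denominators are positive. When a denominator is negative, the absolute value must be removed.

\begin{example}
Minimize $x$ over $[-2,2]$ subject to $(x^2-1)/(-1)\le0$, so that $q_0=1$ and $q_1=-1$. The point $\xb=1$ is a local minimizer with $\lambda_1=\frac12$ and $Q=0$. With absolute values the matrix equals $1$, although the feasible point $-2$ is better than $\xb$. The matrix $H-Q$ of Theorem \ref{frac} equals $-1$.
\end{example}

\section{Conclusion}
Each competitor $x$ determines a feasible direction $h$ at $\xb$, even when the two points differ in their discrete coordinates. The first order condition in this direction is inequality \eqref{key}. Adding a second order expansion proves the quadratic criterion of \cite{MSST} in full, and the $\rho$-convex and fractional criteria differ only in the expansion used.

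\end{document}
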